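# The Square-Root Barrier for Rank-Based Tolerant Natural Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

The natural properties used to learn $\mathsf{AC}^0[p]$ agnostically certify, by counting dimensions, that a function is far from all low-degree polynomials. Since the work of Razborov and Smolensky, such arguments have stopped at degree about $\sqrt n$. We show unconditionally that they must.

Our main theorem is an upper bound. Over any field, *every* function $f$ on $\{0,1\}^n$ has a matrix polynomial $Y$ of degree $O(\sqrt{n\log(1/\epsilon)})$ such that $Y(x)-f(x)I$ has relative rank at most $\epsilon$ at every input $x$. We define a class of proofs, *dimension certificates*, whose lower bounds also apply to matrix polynomials. It contains the arguments of Razborov and Smolensky and, over $\mathbf{GF}(2)$, the recent exponential correlation bound for the XOR of majorities.

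- No dimension certificate puts any function at distance more than $8e^{-d^2/8n}$ from the polynomials of degree $d$.
- No certificate consisting of one rank computation gives distance more than $1/2-\Omega(d/\sqrt n)$, for $1\le d\le\sqrt n$. Over $\mathbf{GF}(2)$, the best tolerance of a natural property based on such certificates is $1/2-\Theta(d/\sqrt n)$.

We derive corresponding limits for Reed–Muller decoding by error-locating pairs, and for dimension certificates aimed at circuits with two prime moduli. The results restrict these methods, not arbitrary natural proofs.

## 1 Introduction

Carmosino, Impagliazzo, Kabanets and Kolokolova [4, 5] turned natural proofs [20] into learning algorithms. In the agnostic setting [5], the running time of the learner is governed by the complexity that the natural property rules out. Its error is governed by the *tolerance* of the property, which is the distance from all easy functions that the property guarantees. They ask for better properties, and in particular for tolerance close to $1/2$.

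Both properties in [5] compute the rank of a matrix and infer that the given function is far from the polynomials of degree $d$. Both need $d=O(\sqrt n)$, as do the lower bounds of Razborov [18] and Smolensky [23] from which they come. Yet a random function cannot be approximated below degree about $n/2$. Could a better matrix close this gap? The question has become more pressing since Chattopadhyay, Hatami, Lee, Lovett, Tal and Viola [6] obtained exponentially small correlation bounds from a new dimension count. Their argument also stops at degree $\sqrt n$.

We show that these arguments prove lower bounds against a stronger model, in which every function has approximate degree $O(\sqrt n)$.

▶ **Theorem 1** (Matrix approximation). *Let $\mathbb F$ be any field, $f\colon\{0,1\}^n\to\mathbb F$ any function, and $d\ge0$ an integer. For some $r\ge1$, there is an $r\times r$ matrix $Y$ of polynomials of degree at most $d$ over $\mathbb F$ such that, for every $x\in\{0,1\}^n$,*
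$$\operatorname{rank}\big(Y(x)-f(x)I_r\big)\le 8e^{-d^2/8n}\cdot r.$$

Over $\mathbf{GF}(2)$, we can take $r$ polynomial in the length of the truth table, at the cost of a factor $O(\sqrt{\log n})$ in the degree (Theorem 10).

A *dimension certificate* (Definition 4) is a chain of linear spaces on which multiplication by $f$ creates dimensions that no low-degree polynomial can account for. Its *value* is a lower bound on the distance from $f$ to those polynomials. A certificate with just one space is a *rank certificate*. Certificates may have any size, may depend on $f$, and need not be efficiently constructible.

▶ **Theorem 2** (Square-root barrier). *Over every field and for every $f\colon\{0,1\}^n\to\mathbb F$:*

1. *Every dimension certificate against degree $d$ has value at most $8e^{-d^2/8n}$.*
2. *For $1\le d\le\sqrt n$, every rank certificate against degree $d$ has value at most $\frac12-\frac{d}{640\sqrt n}$.*

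The classical certificate for Majority matches the second bound up to the constant, and the first up to the two constants when $d\le n/4$ (Appendix A). The second bound can also be attained on a constant fraction of all functions. This settles the tolerance question of [5] for properties of the kind used there, over $\mathbf{GF}(2)$.

▶ **Theorem 3** (Optimal rank-based tolerance). *Let $1\le d\le\sqrt n$. Over $\mathbf{GF}(2)$, there is a rank-based $\mathsf P$-natural property with largeness $1/2$ and tolerance $1/2-O(d/\sqrt n)$ against degree $d$. Over any field, no nonempty rank-based property has tolerance $1/2-d/(640\sqrt n)$ against degree $d$.*

The obstruction is not special to polynomials. Suppose that any linear space of functions approximates the $\mathrm{MOD}_s$ gates, for a prime $s$ other than the characteristic. Then no dimension certificate shows that any function is far from the span of pairwise products from that space (Theorem 12).

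### 1.1 Our approach

A dimension count uses very little about the approximating polynomial $p$. It uses that multiplication by $p$ sends certain subspaces into certain others, and that multiplication by $f-p$ has small rank. Both facts make sense when the coefficients of $p$ are matrices, and the count goes through unchanged (Lemma 5). To limit all such counts at once, it therefore suffices to approximate $f$ by a matrix polynomial.

Our matrix polynomials do not give ordinary approximating polynomials. Their values commute only up to low rank, and for Boolean $f$ they are idempotent only up to low rank. Arguments that depend on exact commutativity or idempotence are not covered.

### 1.2 Our techniques

Let $S_x$ be the operator that shifts a function by $x$. It is close in rank to a matrix of degree $O(\sqrt n)$ in $x$. In characteristic two, this is because most monomials have degree $n/2\pm O(\sqrt n)$. In other characteristics, $S_x$ diagonalizes into parities, each of which can be approximated separately.

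Conjugating the truth table of a function $g$ by $S_x$ gives the diagonal matrix with entries $g(x+y)$, indexed by $y$. This only doubles the degree, however complicated $g$ is. We do it for all functions $g$ simultaneously. Adding a suitable shift of $f$ to each $g$ then permutes the diagonal, and the permuted matrix minus the original is $f(x)I$.

For the second part of Theorem 2, suppose that a rank certificate has value very near $1/2$. Then its space hardly grows when multiplied by polynomials of degree $d$. A Plünnecke inequality shows that most of the space hardly grows even at degree $7\sqrt n$. By Theorem 1, it then hardly grows under multiplication by any function, so the value could not have been near $1/2$.

### 1.3 Related work

Razborov [19] proved that submodular complexity measures are $O(n)$ on every function. Potechin [17] gave every function branching programs of amortized size $O(n)$, and Robere and Zuiddam [21] related such results by duality. Indexing copies by all functions, so that adding $f$ merely permutes them, is an idea we take from this line of work. Our smaller matrices use lines through a low-degree extension, as Cook and Mertz [7] do.

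Our truncation of the shift operator follows the lemma of Croot, Lev and Pach [8] and the non-rigidity results of [2, 9]. The approximation of parities is the interpolation used by Alman and Williams [1]. Lemma 11 is a linear version of Petridis's argument [16]; see Lecouvey [14] for earlier linear Plünnecke inequalities. The property in Theorem 3 rests on the proof by Kudekar et al. [13] that Reed–Muller codes achieve erasure capacity. Saptharishi, Shpilka and Volk [22] used that result in a similar way to decode random errors.

Several other barriers are related. Efremenko, Garg, Oliveira and Wigderson [10] limit rank methods for tensor rank and Waring rank. Bhowmick and Lovett [3] limit several techniques for polynomials by extending them to nonclassical polynomials. Loff, Sherif, Talebanfard and Ugazio [15] give an unconditional barrier for $\mathsf{AC}^0$-natural proofs. We know of no earlier bound of order $\sqrt n$ that holds for all rank methods and all functions. Viola [24] exceeds degree $\sqrt n$ for a function in $\mathsf E^{\mathsf{NP}}$ by an algorithmic method that lies outside our framework.

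**Remainder of the paper.** Section 2 defines certificates. Section 3 proves Theorem 1, and Section 4 proves Theorem 2 and its extension to general approximators. Section 5 gives consequences and Section 6 lists open questions. The appendices express the known proofs as certificates and construct the property in Theorem 3.

## 2 Preliminaries

Write $Q=\{0,1\}^n$ and $N=2^n$. Let $P_d$ be the space of functions $Q\to\mathbb F$ of degree at most $d$. A product of linear spaces means the span of the products of their elements, so $P_iP_j=P_{i+j}$. For a distribution $\mu$ on $Q$ and a linear space $\mathcal P$ of functions, put
$$\operatorname{dist}_\mu(f,\mathcal P)=\min_{p\in\mathcal P}\Pr_{x\sim\mu}[f(x)\ne p(x)].$$

A *matrix over $\mathcal P$* has all its entries in $\mathcal P$. Conjugation by a constant matrix preserves this condition. The *relative rank* $\operatorname{rk}X$ of a square matrix is its rank divided by its size. We will use
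$$\operatorname{rk}(AB-A'B')\le\operatorname{rk}(A-A')+\operatorname{rk}(B-B').\tag{1}$$

### 2.1 Dimension certificates

A *test space* is a space $H=\bigoplus_{x\in Q}\mathbb F^{r_x}$ of finite dimension $R>0$. A function $g$ acts on $H$ by multiplying the summand at $x$ by $g(x)$. The distribution of $H$ is $\mu(x)=r_x/R$. When every $r_x$ is $1$, the space $H$ consists of all functions on $Q$, and $\mu$ is uniform.

▶ **Definition 4** (Certificates). A *dimension certificate* is a chain $0=W_0\subseteq W_1\subseteq\dots\subseteq W_L$ of subspaces of a test space. Its value for $f$ against $\mathcal P$ is
$$\operatorname{val}(f,\mathcal P)=\frac1R\sum_{t=1}^L\Big(\dim(fW_t+\mathcal PW_t)-\dim(fW_{t-1}+\mathcal PW_t)\Big).$$
It is a *rank certificate* if $L=1$. "Against degree $d$" means against $P_d$.

The sum is modeled on Woerdeman's formula for the minimum rank of a block-triangular completion [25]. Each summand is the dimension of a quotient space, and it cannot increase if $\mathcal PW_t$ is replaced by a larger space.

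▶ **Lemma 5** (Certificates apply to matrices). *For every certificate and every square matrix $Y$ over $\mathcal P$,*
$$\operatorname{val}(f,\mathcal P)\le\mathbb E_{x\sim\mu}\operatorname{rk}\big(Y(x)-f(x)I\big).$$
*In particular, $\operatorname{val}(f,\mathcal P)\le\operatorname{dist}_\mu(f,\mathcal P)$.*

**Proof.** Let $Y$ have size $r$. Let $X$ be the operator on $H\otimes\mathbb F^r$ that acts at $x$ as $I_{r_x}\otimes(f(x)I_r-Y(x))$. Its rank is $rR$ times the right-hand side.

Put $U_t=W_t\otimes\mathbb F^r$ and $Z_t=(\mathcal PW_t)\otimes\mathbb F^r$. The entries of $Y$ lie in $\mathcal P$, so $YU_t\subseteq Z_t$. Thus $X$ agrees on $U_t$ with multiplication by $f$, modulo $Z_t$. It follows that $r$ times the $t$-th summand in Definition 4 equals
$$\dim(XU_t+Z_t)-\dim(XU_{t-1}+Z_t).$$
This is at most $\dim XU_t-\dim XU_{t-1}$, and these differences add up to at most $\operatorname{rank}X$. The last assertion is the case $r=1$. ◀

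### 2.2 Tolerant natural properties

Following [20, 5], a property $\{\mathcal R_n\}$ of Boolean functions is *$\mathsf P$-natural with largeness $1/2$* if membership can be decided in time $\mathrm{poly}(N)$ and $\mathcal R_n$ contains at least half of all $n$-variate functions. It has *tolerance $\tau$ against degree $d$* if every member has distance more than $\tau$ from $P_d$ under the uniform distribution.

▶ **Definition 6** (Rank-based properties). A property is *rank-based* with tolerance $\tau$ against degree $d$ if each member has a rank certificate, with uniform $\mu$, of value more than $\tau$ against $P_d$.

Both properties in [5] are rank-based; see Appendix A.

## 3 Matrix approximation of arbitrary functions

### 3.1 From shifts to arbitrary functions

Fix an integer $s\ge2$ and view $Q$ as a subset of the group $G=\mathbb Z_s^n$. The shift $S_x$ acts on $\mathbb F^G$ by $(S_xv)(y)=v(y+x)$.

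▶ **Lemma 7** (Shifts are universal). *Let $A^+$ and $A^-$ be matrices over $\mathcal P$ of size $m|G|$, and put $\eta^\pm(x)=\operatorname{rk}(A^\pm(x)-S_{\pm x}\otimes I_m)$. For every $f\colon Q\to\mathbb F$ and every $\gamma>0$, there is a matrix $Y$ over $\mathcal P^2$ such that, for all $x\in Q$,*
$$\operatorname{rk}\big(Y(x)-f(x)I\big)\le2\eta^+(x)+2\eta^-(x)+\gamma.$$

**Proof.** Extend $f$ by zero to $G$. We choose a finite set $B\subseteq\mathbb F$ and, for each value $a$ of $f$, a permutation $\pi_a$ of $B$ with $\pi_a(b)=b+a$ for all but a $\gamma$ fraction of $b\in B$.

In positive characteristic, take $B$ to be the finite additive group generated by the values of $f$. In characteristic zero, that group is isomorphic to some $\mathbb Z^u$. Take $B$ to be a sufficiently large box in it, and extend each partial translation of $B$ to a permutation.

Index rows and columns by triples $(g,y,j)\in B^G\times G\times[m]$. Let $\Delta$ be the constant diagonal matrix with entry $g(y)$ at $(g,y,j)$. Define
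$$D(x)=(I\otimes S_x\otimes I_m)\,\Delta\,(I\otimes S_{-x}\otimes I_m),$$
$$\widetilde D(x)=(I\otimes A^+(x))\,\Delta\,(I\otimes A^-(x)).$$
Then $D(x)$ is diagonal, with entry $g(x+y)$ at $(g,y,j)$. The matrix $\widetilde D$ is over $\mathcal P^2$, and (1) gives
$$\operatorname{rk}\big(\widetilde D(x)-D(x)\big)\le\eta^+(x)+\eta^-(x).\tag{2}$$

Define a permutation $\sigma$ of the index set by $\sigma(g,y,j)=(g',y,j)$, where
$$g'(z)=\pi_{f(z-y)}\big(g(z)\big)\qquad\text{for all }z\in G.$$
It does not depend on $x$. Let $\Pi$ be its matrix, so that $\Pi e_i=e_{\sigma(i)}$.

The matrix $\Pi^{-1}D(x)\Pi$ is diagonal, and its entry at $(g,y,j)$ is
$$g'(x+y)=\pi_{f(x)}\big(g(x+y)\big).$$
For a uniformly random index, $g(x+y)$ is uniform in $B$. Hence this entry equals $g(x+y)+f(x)$ for all but a $\gamma$ fraction of the indices. That is,
$$\operatorname{rk}\big(\Pi^{-1}D(x)\Pi-D(x)-f(x)I\big)\le\gamma.$$
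Set $Y=\Pi^{-1}\widetilde D\Pi-\widetilde D$ and apply (2) twice. ◀

For Theorem 1 we take $s=2$, so that $S_{-x}=S_x$. For an integer $k\ge0$, write
$$\eta_k=2e^{-(k+1)^2/2n}.$$
By Hoeffding's inequality, a sum of at most $n$ independent fair bits deviates from its mean by at least $(k+1)/2$ with probability at most $\eta_k$.

### 3.2 The case of characteristic two

▶ **Lemma 8.** *If $\mathbb F$ has characteristic two, there is a matrix $A$ over $P_k$ with $\operatorname{rk}(A(x)-S_x)\le\eta_k$ for all $x\in Q$.*

**Proof.** Use the basis of monomials $y^T=\prod_{i\in T}y_i$. We have
$$S_x\,y^T=\prod_{i\in T}(y_i+x_i)=\sum_{U\subseteq T}x^{T\setminus U}y^U.$$
So the $(U,T)$ entry of $S_x$ is $x^{T\setminus U}$ if $U\subseteq T$, and is zero otherwise. Obtain $A$ by setting to zero the entries with $|T|-|U|\ge k+1$.

Every altered entry lies in a column with $|T|\ge(n+k+1)/2$ or in a row with $|U|\le(n-k-1)/2$. These rows and columns number at most $\eta_kN$ in total, which bounds the rank of the difference. ◀

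### 3.3 The case of other characteristics

▶ **Lemma 9.** *If the characteristic of $\mathbb F$ is not two, there is a matrix $A$ over $P_k$ with $\operatorname{rk}(A(x)-S_x\otimes I_N)\le\eta_k$ for all $x\in Q$.*

**Proof.** The characters $\chi_T(y)=(-1)^{\sum_{i\in T}y_i}$ form a basis, and $S_x\chi_T=\chi_T(x)\chi_T$.

Fix $T$, and let $a$ be the least integer greater than $(|T|-k-1)/2$. For $u\in Q$, write $w=\sum_{i\in T}u_i$ and define
$$q_T(u)=(-1)^a\sum_{j=0}^k(-2)^j\binom{w-a}{j}.$$
By Vandermonde's identity, $\binom{w-a}{j}$ is an integer combination of the $\binom wi$ with $i\le j$. These are elementary symmetric polynomials in $(u_i)_{i\in T}$, so $q_T\in P_k$. By the binomial theorem, $q_T(u)=\chi_T(u)$ for $a\le w\le a+k$. This range includes every $w$ with $|w-|T|/2|<(k+1)/2$.

Index the factor $I_N$ by $z\in Q$. In the character basis, let $A(x)$ be diagonal with entry $\chi_T(z)\,q_T(x\oplus z)$ at $(T,z)$. Each bit of $x\oplus z$ is $x_i$ or $1-x_i$, so this entry lies in $P_k$. For fixed $x$ and $T$, it equals $\chi_T(x)$ for all but an $\eta_k$ fraction of the $z$. ◀

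**Proof of Theorem 1.** Put $k=\lfloor d/2\rfloor$. Apply Lemma 7 with $\mathcal P=P_k$ and with $A^+=A^-=A$ from Lemma 8 or Lemma 9. This gives a matrix over $P_{2k}\subseteq P_d$ with relative error at most $4\eta_k+\gamma$ at every input. Since $k+1>d/2$, we have $4\eta_k<8e^{-d^2/8n}$. Take $\gamma$ small enough. ◀

### 3.4 Matrices of size polynomial in the truth table

The matrices above have doubly exponential size. This does not matter for Lemma 5, but it can be avoided.

▶ **Theorem 10.** *For every $f\colon Q\to\mathbf{GF}(2)$ and every $d$, there is a matrix $Y$ over $P_d$, of size at most $4n^2\cdot4^n$, such that $\operatorname{rk}(Y(x)-f(x)I)\le16n^2e^{-d^2/32n}$ for all $x\in Q$.*

**Proof.** Let $h$ be the least integer with $2^h>n$. Put $q=4^h\le4n^2$ and $m=\lceil n/h\rceil$. Choose a $\mathbf{GF}(2)$-subspace $J\subseteq\mathbf{GF}(q)$ of dimension $h$, and embed $Q$ linearly into $J^m$. The space $\mathbf{GF}(q)^m$ has binary dimension $n'=2hm\le2n+2h\le4n$, and has at most $q\cdot4^n$ elements.

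By interpolation on $J^m$, extend $f$ to a polynomial $\hat f$ on $\mathbf{GF}(q)^m$ of total degree at most $m(2^h-1)<q-1$. A univariate polynomial of degree below $q-1$ sums to zero over $\mathbf{GF}(q)$. Hence $\hat f(x)=\sum_{t\ne0}\hat f(x+ty)$ for every $y$.

Let $\lambda\colon\mathbf{GF}(q)\to\mathbf{GF}(2)$ be linear with $\lambda(1)=1$, and put $g=\lambda\circ\hat f$. For $x\in Q$,
$$f(x)I=\sum_{t\neq0}\operatorname{diag}_y\,g(x+ty).$$
Each summand is conjugate, by a constant permutation matrix, to
$$\operatorname{diag}_y\,g(x+y)=S_x\big(\operatorname{diag}_y\,g(y)\big)S_x.$$
Replace both shifts using Lemma 8, with $n'$ variables and $k=\lfloor d/2\rfloor$. By (1), the total relative error is at most $4q\,e^{-d^2/8n'}\le16n^2e^{-d^2/32n}$. ◀

The size must be $2^{\Omega(n)}$ for some $f$ whenever $d=o(n)$. Indeed, a matrix with error below $1/2$ at every input determines $f$, so counting gives $r^2\dim P_d\ge2^n$.

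## 4 The limits of dimension certificates

The first part of Theorem 2 follows at once from Theorem 1 and Lemma 5. We now prove the second part, and then treat general spaces of approximators.

### 4.1 Rank certificates

Extending the field changes none of the dimensions in Definition 4, so we may assume that $\mathbb F$ is infinite. Write $P=P_d$. This space is spanned by nowhere-zero functions, because each of its elements becomes nowhere zero after adding a suitable constant.

▶ **Lemma 11** (Slow growth persists). *Let $W$ be a subspace of a test space, and put $\beta=\dim PW-\dim W$. For every $\theta>0$, there is a subspace $X\subseteq W$ with $\dim W-\dim X\le\beta/\theta$ and*
$$\dim P^jX\le(1+\theta)^j\dim X\qquad\text{for all }j\ge1.$$

**Proof.** Define $\Phi(X)=(1+\theta)\dim X-\dim PX$. Since $P(X+Z)=PX+PZ$ and $P(X\cap Z)\subseteq PX\cap PZ$, we have
$$\Phi(X+Z)+\Phi(X\cap Z)\ge\Phi(X)+\Phi(Z).$$

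Call $X$ *tight* if $\Phi(Z)\le\Phi(X)$ for every subspace $Z\subseteq X$. If $X$ is tight, the inequality above gives $\Phi(Z+X)\ge\Phi(Z)$ for every subspace $Z$ of the test space. Applying this twice shows that the sum of two tight spaces is tight.

Multiplication by a nowhere-zero function is invertible and commutes with $P$, so it also preserves tightness. Hence $PX$ is tight whenever $X$ is.

Choose $X\subseteq W$ maximizing $\Phi$, which takes only finitely many values. Then $X$ and every $P^jX$ are tight. Thus $\Phi(P^jX)\ge\Phi(0)=0$ for all $j\ge0$, which gives the growth bound by induction. Finally, since $X\subseteq PX$,
$$\theta\dim X\ge\Phi(X)\ge\Phi(W)=\theta\dim W-\beta.$$ ◀

**Proof of Theorem 2, part 2.** Let the certificate be $W$, with value $v$, and define $\beta$ as in Lemma 11. The number $vR$ is the dimension of $(fW+PW)/PW$. It is at most $\dim W$ and at most $R-\dim PW$. Averaging these bounds gives
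$$vR\le(R-\beta)/2.\tag{3}$$

Put $j=\lceil7\sqrt n/d\rceil\le8\sqrt n/d$ and $\theta=1/(10j)$, and take $X$ from Lemma 11. Then
$$\dim P_{jd}X\le e^{1/10}\dim X\le\dim X+0.11R.$$
Apply part 1 of the theorem to the certificate $X$ against degree $jd\ge7\sqrt n$. Since $8e^{-49/8}<0.02$,
$$\dim(fX+X)\le\dim(fX+P_{jd}X)\le\dim P_{jd}X+0.02R\le\dim X+0.13R.$$
Because $X\subseteq PW$, we obtain
$$vR\le(\dim W-\dim X)+0.13R\le10j\beta+0.13R.\tag{4}$$

If $\beta\le R/(40j)$, then (4) gives $v\le0.38$. Otherwise (3) gives $v\le1/2-1/(80j)$. In both cases $v\le1/2-d/(640\sqrt n)$. ◀

This also proves the negative statement in Theorem 3. The positive statement is proved in Appendix B.

### 4.2 General spaces of approximators

For a prime $s$, a vector $a\in\mathbb Z_s^n$ and $j\in\mathbb Z_s$, let $\mathrm{MOD}_{a,j}\colon Q\to\{0,1\}$ indicate whether $a\cdot x\equiv j\pmod s$.

▶ **Theorem 12** (Modular gates are complete). *Let $s$ be a prime different from the characteristic of $\mathbb F$, and let $\mathcal P$ be any linear space of functions $Q\to\mathbb F$. Suppose that $\operatorname{dist}_\mu(\mathrm{MOD}_{a,j},\mathcal P)\le\eta$ for all $a$ and $j$. Then, for every $f$, every dimension certificate with distribution $\mu$ has*
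$$\operatorname{val}(f,\mathcal P^2)\le4s\eta.$$

**Proof.** By extending the field, we may assume that it contains a primitive $s$-th root of unity $\omega$. The characters $y\mapsto\omega^{a\cdot y}$ form a basis of $\mathbb F^G$, where $G=\mathbb Z_s^n$. In this basis, $S_{\pm x}$ is diagonal with entries
$$\omega^{\pm a\cdot x}=\sum_{j\in\mathbb Z_s}\omega^{\pm j}\,\mathrm{MOD}_{a,j}(x).$$
Replace each $\mathrm{MOD}_{a,j}$ by its approximator in $\mathcal P$. This gives matrices $A^\pm$ over $\mathcal P$ with $\mathbb E_\mu\,\eta^\pm(x)\le s\eta$. By Lemmas 7 and 5, the value is at most $4s\eta+\gamma$ for every $\gamma>0$. ◀

## 5 Consequences for circuits, learning and decoding

**Circuit size.** An $\mathsf{AC}^0[p]$ circuit of size $S$ and constant depth $D\ge2$ has $\epsilon$-error probabilistic polynomials of degree at most $d=\lceil(C\log S)^{D-1}\ln(1/\epsilon)\rceil$, for $\epsilon\le1/2$ and a constant $C$ depending on $p$ and $D$ [12]. To derive a lower bound from this conversion, a certificate needs value more than $\epsilon$. Theorem 2 then forces $d^2<8n\ln(8/\epsilon)$, and hence
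$$\log S=O\big(n^{1/(2(D-1))}\big).$$
So no choice of hard function or dimension certificate improves the known exponent by this route.

**Two prime moduli.** Consider circuits with both $\mathrm{MOD}_2$ and $\mathrm{MOD}_3$ gates. Over any field, Theorem 12 applies with $s=2$ or $s=3$. Suppose that a linear space $\mathcal P$ approximates each gate with error $\eta$, and that the space used to approximate whole circuits contains $\mathcal P^2$. Then a dimension certificate proves distance at most $12\eta$. An argument that adds up the errors of the gates cannot accommodate more than twelve of them.

**Agnostic learning.** The reduction in [5] runs a natural property on truth tables of $\ell$-variate functions, so it takes time at least $2^\ell$. Suppose that the property is rank-based with tolerance $1/2-\epsilon$ against degree $d\ge1$, where $\epsilon\le1/1280$. Then
$$\ell>\big(d/(640\epsilon)\big)^2.$$
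For $d\le\sqrt\ell$ this is Theorem 2. The case $d>\sqrt\ell$ cannot occur, by the same theorem at degree $\lfloor\sqrt\ell\rfloor$. Such a property therefore costs time $2^{\Omega(d^2/\epsilon^2)}$. This limits the reduction with these properties; it is not a lower bound for all learners.

**Reed–Muller decoding.** The decoder of [22] corrects a $1/2-o(1)$ fraction of random errors for degree $o(\sqrt n)$. In its abstract form, it uses an *error-locating pair*: linear codes $E,K\subseteq\mathbb F^Q$ with $P_dE\subseteq K$. Its analysis applies to error sets $Z$ for which $E$ restricts onto $\mathbb F^Z$ and no nonzero word of $K$ is supported inside $Z$.

▶ **Corollary 13.** *For every such $E$, $K$ and $Z$, we have $|Z|/N\le8e^{-d^2/8n}$. If $1\le d\le\sqrt n$, we also have $|Z|/N\le1/2-d/(640\sqrt n)$.*

**Proof.** Let $f$ be the indicator of $Z$. Then $fE$ is the space of all words supported inside $Z$, and it meets $P_dE\subseteq K$ only in zero. So the rank certificate $E$ has value $|Z|/N$, and Theorem 2 applies. ◀

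Thus the degree range $o(\sqrt n)$ for a $1/2-o(1)$ fraction of errors is optimal among all pairs satisfying these conditions.

## 6 Open questions

Long chains can exceed the second bound of Theorem 2, as the result of [6] shows. Can they do so for a constant fraction of all functions, and can such chains be found efficiently? We have not ruled this out. More generally, it remains open whether some natural property has tolerance exponentially close to $1/2$ against polynomials of degree $n^{\Omega(1)}$.

Is the correlation $\exp(-\Theta(n/d^2))$ obtained in [6] the smallest that a dimension certificate can prove when $d\ll\sqrt n$?

For Boolean $f$ over $\mathbf{GF}(2)$, does Theorem 1 still hold if we require $Y(x)^2=Y(x)$ at every input? A negative answer might point to a way past degree $\sqrt n$.

## A Known proofs as certificates

The bounds in this appendix are not new. We check that they fall under Definition 4.

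**Linear rank methods.** Let $M$ be a linear map from functions to matrices that vanishes on $P_d$. Suppose that it sends the indicator $\delta_x$ of each point $x$ to a matrix of rank at most $r_x$. The usual conclusion is $\operatorname{dist}_\mu(f,P_d)\ge\operatorname{rank}M(f)/R$.

Factor each $M(\delta_x)$ through $\mathbb F^{r_x}$. This writes $M(g)=B\,g\,C$, where $C$ maps into the test space and $B$ maps out of it. For $W=\operatorname{im}C$, we have $P_dW\subseteq\ker B$. Hence
$$\operatorname{rank}M(f)\le\dim(fW+P_dW)-\dim P_dW,$$
so the rank certificate $W$ proves at least as much as $M$.

**Razborov's matrices** ([18] and [5, Appendix A]). Here $\mathbb F=\mathbf{GF}(2)$, and the $(I,J)$ entry is the sum of $f$ over the points that vanish on $I\cup J$. This matrix is linear in $f$ and has rank at most one on each $\delta_x$. It vanishes on $P_d$ when $|I|+|J|<n-d$. So it is a linear rank method.

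**Smolensky's argument** ([23, 20] and [5, Appendix B]). With $W=P_{\lfloor n/2\rfloor}$, this argument gives distance at least
$$\big(\dim(W+fW)-\dim P_dW\big)/N.\tag{5}$$
Since $W\subseteq P_dW$, this is at most the value of the rank certificate $W$.

**Majority.** Let $n=2m+1$, let $h$ be Majority, and let $d\le m$. Restriction from $P_m$ to either $h^{-1}(0)$ or $h^{-1}(1)$ is a bijection onto the functions on that set, by triangular interpolation on a Hamming ball.

Take $W=P_{m-d}$, and suppose that $hu=v$ with $u\in W$ and $v\in P_m$. Then $v$ vanishes on $h^{-1}(0)$, so $v=0$. Thus $u$ vanishes on $h^{-1}(1)$, so $u=0$. The certificate $W$ therefore has value $2^{-n}\sum_{i\le m-d}\binom ni$. This is at least $1/2-d/\sqrt n$, and it is at least $\exp(-O(1+d^2/n))$ for $d\le n/4$.

**The XOR of majorities** [6]. Let $\mathbb F=\mathbf{GF}(2)$. Let $f=h_1+\dots+h_k$, where the $h_i$ are majorities on disjoint blocks of $b=2m+1$ bits.

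On one block, put $V_t=P_t+hP_{t-d-1}$, where spaces with negative index are zero. Multiplication by $h$ induces a map $\partial$ of degree $d+1$ on the graded space $\bigoplus_tV_t/V_{t-1}$. Since $h^2=h$, we have $\partial^2=0$.

In grade $t$, the cokernel of $\partial$ is spanned by the monomials of degree $t$. It vanishes for $t>m+d+1$, because $P_m+hP_m$ contains every function on the block. The cokernel thus has dimension at most $2^{b-1}+(d+1)2^b/\sqrt b$. It follows that
$$\dim(\ker\partial/\operatorname{im}\partial)=2\dim\operatorname{coker}\partial-2^b\le2^b\cdot2(d+1)/\sqrt b.$$

On all $k$ blocks, take the chain
$$W_t=\sum_{t_1+\dots+t_k=t}V_{t_1}\otimes\dots\otimes V_{t_k},$$
starting from $W_{-1}=0$. Then $P_dW_t+fW_{t-1}\subseteq W_{t+d}$. So $N$ times the value of the chain is at least the rank of the map of degree $d+1$ that $f$ induces on $\bigoplus_tW_t/W_{t-1}$.

That space is the tensor product of the graded spaces of the blocks, and the induced map is $\partial_1+\dots+\partial_k$. The map has square zero. By the Künneth formula, its homology is the tensor product of the homologies of the blocks. The chain therefore has value at least
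$$\frac12-\frac12\left(\frac{2(d+1)}{\sqrt b}\right)^k.$$
For $d\ge1$, this gives the correlation bound $(4d/\sqrt b)^k$ of [6, Theorem 1] over $\mathbf{GF}(2)$.

## B A natural property with optimal rank-based tolerance

We use the following sharp-threshold inequality [11], in the form applied in [13]. There is a constant $C>0$ with the following property. If an increasing event on $M$ independent bits of bias $w$ is invariant under a transitive group of permutations, then its probability $\pi(w)$ satisfies
$$\pi'(w)\ge C(\log M)\,\pi(w)(1-\pi(w)).$$

**Proof of the positive statement in Theorem 3.** Let $\mathbb F=\mathbf{GF}(2)$, $n\ge2$ and $W=P_{\lfloor n/2\rfloor}$. For $S\subseteq Q$, let $\rho(S)$ be the dimension of the restriction of $W$ to $S$. Let $S_w$ contain each point independently with probability $w$, and put
$$e(w)=\Pr\big[\rho(S_w\cup\{x\})>\rho(S_w\setminus\{x\})\big].$$

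The affine group preserves $W$ and is doubly transitive on $Q$. So $e$ does not depend on $x$, and $\frac{d}{dw}\mathbb E\,\rho(S_w)=Ne(w)$. The event defining $e$ is decreasing and is invariant under a group that is transitive on $Q\setminus\{x\}$. The sharp-threshold inequality, applied to its complement, gives
$$\int_0^1e(1-e)\,dw\le\frac cn$$
for an absolute constant $c$.

Put $\alpha=\int_0^{1/2}(1-e)\,dw$ and $\alpha'=\int_{1/2}^1e\,dw$. Since
$$\tfrac12-\alpha+\alpha'=\dim W/N\ge\tfrac12,$$
we have $\alpha\le\alpha'$. As $e$ is nonincreasing, either $e\ge1/2$ on $[0,1/2]$ or $e\le1/2$ on $[1/2,1]$. Hence $\alpha=\min(\alpha,\alpha')\le2c/n$, and
$$\mathbb E\,\rho(S_{1/2})\ge N(1/2-2c/n).$$

For Boolean $f$, the space $W+fW=fW\oplus(1-f)W$ has dimension $\rho(f^{-1}(1))+\rho(f^{-1}(0))$. For random $f$, its expected codimension is therefore at most $4cN/n$. Define
$$\mathcal R_n=\{f:\dim(W+fW)\ge(1-8c/n)N\}.$$
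Markov's inequality gives largeness $1/2$, and Gaussian elimination decides membership in time $\mathrm{poly}(N)$.

Finally, $\dim P_dW\le N\big(1/2+(d+1)/\sqrt n\big)$. By (5), for every $f\in\mathcal R_n$ the rank certificate $W$ has value at least
$$\frac12-\frac{d+1}{\sqrt n}-\frac{8c}{n}=\frac12-O\!\left(\frac d{\sqrt n}\right).$$ ◀
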